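# The Statistical Price of Path Dependence in Multi-step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far multi-step off-policy distributional RL can be improved. Let $\rho$ be the importance ratio and let $q>1$ solve $\gamma\,\mathbb E_\mu[\rho^q]=1$. Over MDPs of unrestricted size, the minimax 1-Wasserstein error for estimating the return distribution from $n$ trajectories has order $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-(1-1/q)}$, according to whether $q>2$, $q=2$ or $q<2$. One averaged back-up of distributional Retrace attains this rate. Whenever $q\le2$, expected returns can be estimated strictly faster, and we trace the gap to the path dependence of distributional TD errors. We also find the order of the least variance that any back-up can have at a given contraction rate. Retrace attains it when traces are cut according to the cumulative importance weight, whereas the usual step-wise clipping can be polynomially worse.

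## 1 Introduction

The distribution of the return $\sum_t\gamma^tR_t$ carries more information than its mean. In tabular problems with a generative model, this information is essentially free: estimating the distribution in 1-Wasserstein distance takes as many samples as estimating values, up to logarithms [3, 4].

For multi-step off-policy learning, Tang et al. [1] introduced distributional Retrace. They showed that its TD errors are *path-dependent*: each is translated by the rewards collected before it. Even so, its 1-Wasserstein contraction rate matches that of value-based Retrace [2], and longer traces drive this rate to zero at the expense of variance. Can a better back-up avoid that variance, or at least pay no more than a value-based one?

We show that it cannot, and we compute the price. Our contributions are as follows.

**Discounting as termination.** In value-based RL, discounting makes late TD errors small. In distributional RL, it makes them narrow. Seen from a uniformly random return threshold, it acts as termination with probability $1-\gamma$ per step (Section 4). As a result, the familiar finite-variance condition $\gamma^2\mathbb E_\mu[\rho^2]<1$ becomes $\gamma\,\mathbb E_\mu[\rho^2]<1$.

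**Minimax rates.** We prove matching upper and lower bounds in $W_1$, with no logarithmic gap, and find the exponent for every finite $W_p$ (Section 3). The lower bounds cover all estimators, including model-based ones and Quantile Regression-Retrace [1] with any number of atoms and updates.

**The optimal contraction–variance trade-off.** We determine the trade-off over all back-up rules and give traces that attain it (Section 5).

| Regime | Minimax $W_1$ error | Least variance at contraction rate $\beta$ |
|---|---|---|
| $q>2$ | $n^{-1/2}$ | $1$ |
| $q=2$ | $\sqrt{\log n/n}$ | $\log(1/\beta)$ |
| $q<2$ | $n^{-(1-1/q)}$ | $\beta^{-(2-q)/(q-1)}$ |

*Table 1: Each entry is tight up to constants depending on the discount and the two policies.*

## 2 Background

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Fix a finite action set, a target policy $\pi$ and a behavior policy $\mu\ne\pi$ with $\operatorname{supp}\pi\subseteq\operatorname{supp}\mu$. Each policy uses the same action distribution in every state; Section 6 treats state-dependent policies. We consider all MDPs with finitely many states and finitely many reward values in $[0,1]$.

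Trajectories start from a given pair $(x_0,a_0)$. Write $G_{0:t}=\sum_{s\le t}\gamma^sR_s$, with $G_{0:-1}=0$, and let $G$ be the full return. Let $\rho(a)=\pi(a)/\mu(a)$, $\bar\rho=\max_a\rho(a)$, $\rho_t=\rho(A_t)$ and $\rho_{1:t}=\rho_1\cdots\rho_t$.

### 2.1 Distributional Retrace

Let $\eta^\pi(x,a)$ be the return distribution, and let $\mathrm b_{r,s}(z)=r+sz$. For a vector $\eta$ of distributions on $[0,H]$, the path-dependent TD error of [1] is

$$\tilde\Delta_{0:t}=(\mathrm b_{G_{0:t},\gamma^{t+1}})_\#\eta(X_{t+1},A^\pi_{t+1})-(\mathrm b_{G_{0:t-1},\gamma^t})_\#\eta(X_t,A_t),$$

where $A^\pi_{t+1}$ denotes averaging over $\pi$. Given traces $c_t\in[0,\rho_t]$, which may depend on the history, the sampled back-up is

$$\hat{\mathcal R}\eta(x_0,a_0)=\eta(x_0,a_0)+\sum_{t\ge0}c_{1:t}\tilde\Delta_{0:t}.$$

Its expectation under $\mu$ is the distributional Retrace operator $\mathcal R$.

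Sampled back-ups are signed measures. We compare them through their CDFs, using $W_1=\int|F-F'|$ and the squared Cramér distance $\ell_2^2=\int(F-F')^2$. A bar denotes the maximum over state-action pairs.

### 2.2 Off-policy estimation

An estimator knows $\gamma,\pi,\mu$ and the state space, and it observes $n\ge2$ independent trajectories under $\mu$. The minimax risk is

$$\mathcal E_{n,p}=\inf_{\hat\eta}\ \sup_{\text{MDPs}}\ \mathbb E\,W_p^p\big(\hat\eta,\eta^\pi(x_0,a_0)\big).$$

For $p=1$ we allow signed estimates. Passing to a nearest probability distribution at most doubles the error.

Let $M(r)=\mathbb E_\mu[\rho^r]$. This function is log-convex, with $M(1)=1$ and $M'(1)=\mathrm{KL}(\pi\|\mu)>0$. Hence there is a unique $q>1$ with

$$\gamma M(q)=1.$$

Constants hidden by $\lesssim$ and $\asymp$ depend only on $\gamma,\pi,\mu$ and $p$.

## 3 Minimax rates for off-policy distributional reinforcement learning

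Let $\hat\eta_n$ be the average of $n$ sampled Retrace back-ups with $c_t=\rho_t$, each applied to $\eta\equiv\delta_0$. This estimator has no tuning parameter. All proofs are in the appendices.

**Theorem 1. (Exact rate)** We have

$$\mathcal E_{n,1}\asymp r_n:=\begin{cases}n^{-1/2},&q>2,\\ \sqrt{\log n/n},&q=2,\\ n^{-(1-1/q)},&q<2,\end{cases}$$

and $\hat\eta_n$ attains this rate. The lower bound holds on MDPs with $n^{O(1)}$ states.

At the cost of one logarithm, the dependence on the discount and the policies can be made explicit. Let $T$ be independent of the trajectory, with $\mathbb P(T\ge t)=\gamma^t$.

**Theorem 2. (Uniform bounds)** Let $\varepsilon_n\in(0,1)$ be the unique solution of

$$\varepsilon=\mathbb E_\pi\Big[\frac{\rho_{1:T}}{\rho_{1:T}+n\varepsilon}\Big].$$

Then for all $\gamma,\pi,\mu$ and $n$,

$$\frac{\gamma H\varepsilon_n}{192\log_2(4/\varepsilon_n)}\le\mathcal E_{n,1}\le6H\varepsilon_n,$$

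and $\hat\eta_n$ satisfies the upper bound.

Higher Wasserstein orders are governed by a similar equation.

**Theorem 3. (All Wasserstein orders)** Let $1<p<\infty$, and let $r$ be the largest number in $[1,2]$ with $\gamma^{1+(p-1)r}M(r)\le1$. Then

$$n^{-(1-1/r)}\lesssim\mathcal E_{n,p}\lesssim n^{-(1-1/r)}\log n.$$

**Deterministic target policies.** Suppose $\pi$ is deterministic and $\mu$ plays its action with probability $\gamma^\kappa$. Then $q=1+1/\kappa$, and the rate for $W_p^p$ is $n^{-\min\{1/2,\ p/(1+\kappa)\}}$ up to logarithms. This is the rate of an empirical measure in dimension $1+\kappa$ [18], although the return is a scalar.

## 4 Understanding the gap between distributions and values

### 4.1 Discounting as termination

At time $t$, the return is known to lie in the closure of the window

$$I_t=[G_{0:t-1},\ G_{0:t-1}+\gamma^tH).$$

For a threshold $z\in[0,H)$, let $T(z)=\sup\{t:z\in I_t\}$.

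**Lemma 1. (Discounting as termination)**

1. The CDF of $\tilde\Delta_{0:t}$ takes values in $[-1,1]$ and vanishes outside $I_t$.
2. Let $Z$ be uniform on $[0,H)$ and independent of the trajectory. Then $T(Z)$ is independent of the trajectory, and $\mathbb P(T(Z)\ge t)=\gamma^t$.
3. For $\eta\equiv\delta_0$, the sampled back-up has CDF $1-c_{1:T(z)}\mathbb I[G>z]$ at $z$.

A TD error thus affects a random threshold with probability at most $\gamma^t$, but with undiscounted height. Its $r$-th moment is controlled by $\gamma^tM(r)^t$. For a value-based TD error, the corresponding quantity is $\gamma^{rt}M(r)^t$.

### 4.2 The role of path dependence

The $W_1$ norm of $\tilde\Delta_{0:t}$ is at most $\gamma^tH$, just as for a discounted value-based TD error. The difference appears when we average. Errors from different trajectories lie in different windows, and so they have fewer chances to cancel.

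**Proposition 1. (Comparison with value-based learning)** Let $r\in(1,2]$ satisfy $s:=\gamma M(r)^{1/r}<1$.

1. For each fixed 1-Lipschitz $f$, including $f(z)=z$,
$$\mathbb E\Big|\int f\,d\hat\eta_n-\mathbb E_\pi f(G)\Big|\le\frac{2}{1-s}\,n^{-(1-1/r)}.$$
2. If $G_{0:t-1}$ takes at most $K_t$ values, then
$$\mathbb E\,W_1\big(\hat\eta_n,\eta^\pi(x_0,a_0)\big)\le2Hn^{-(1-1/r)}\sum_ts^tK_t^{1-1/r}.$$

Since $\gamma^qM(q)<1$, some $r>q$ is allowed when $q<2$, and $r=2$ is allowed when $q=2$. Values are therefore strictly easier than distributions whenever $q\le2$. By the second part, distributions enjoy the same faster rates if the number of possible partial returns grows subexponentially.

For example, take $\gamma=0.99$ and a deterministic target policy. Root-$n$ estimation of the distribution is impossible once the behavior policy deviates 1% of the time. Values keep that rate for every deviation probability below 1.99%.

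### 4.3 The hard MDPs

Our hard MDPs generate the return one binary digit at a time. Each dyadic interval gets its own unknown bias, which mainly affects trajectories of large importance weight.

When $q=2$, of order $\log n$ scales contribute equally and their errors add in quadrature. When $q<2$, the relevant scale is the one at which the weight reaches $n^{1/q}$. That scale is random, so we let the digits of the return encode the running importance weight. They announce the crossing time while remaining uniformly distributed under a tilted action law.

## 5 Optimal multi-step distributional back-ups

We now compare Retrace with all back-ups, whether or not they are built from TD errors.

**Definition 1. (Back-up rule)** A back-up rule maps $\eta$, a $\mu$-trajectory from $(x,a)$ and independent randomness to a signed measure $\hat{\mathcal O}\eta(x,a)$ of mass one on $[0,H]$. It has no access to the reward or transition kernels. Write $\mathcal O=\mathbb E\hat{\mathcal O}$.

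The rule *has rate $\beta$* if $\bar W_1(\mathcal O\eta,\eta^\pi)\le\beta\,\bar W_1(\eta,\eta^\pi)$ for all MDPs and all $\eta$. Its *variance* is the supremum of $\mathbb E\,\ell_2^2\big(\hat{\mathcal O}\eta(x,a),\mathcal O\eta(x,a)\big)$ over MDPs, $\eta$ and $(x,a)$.

**Theorem 4. (Contraction–variance trade-off)** As $\beta\to0$, the least variance among rules of rate $\beta$ has the order given in Table 1. It is attained by distributional Retrace with

$$c_t=\rho_t\,\mathbb I\Big[\max_{s\le t}\rho_{1:s}\le\beta^{-1/(q-1)}\Big].$$

A rule with rate $0$ and finite variance exists if and only if $\gamma M(2)<1$.

These traces depend on the cumulative weight. The agents in [1] instead use $c_t=\lambda\min(\bar c,\rho_t)$ on truncated trajectories. In general, no tuning of such traces reaches the optimum.

**Proposition 2. (Step-wise traces are suboptimal)** Let $q<2$, and suppose each $c_t$ is a function of $t$ and $A_t$ only. If Retrace has rate $\beta$, with $\beta$ small enough, then its variance is $\gtrsim\beta^{-\alpha}$, where

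$$\alpha=\frac{\log(\gamma M(2))}{\log(1/\gamma)}.$$

Moreover, $\alpha>(2-q)/(q-1)$ unless $\rho$ is constant on $\operatorname{supp}\pi$.

The loss can be large. For $\gamma=0.99$, $\pi=(0.99,0.01)$ and $\mu=(0.9999,0.0001)$, the optimal exponent is about $4.9$, while $\alpha\approx67$.

## 6 Discussions

**State-dependent policies.** The upper bounds in Theorems 1 and 4 hold whenever $\gamma\,\mathbb E_\mu[\rho_t^q\mid X_t=x]\le1$ for every $x$. The martingale in Appendix A simply becomes a supermartingale. Our lower bounds show that the rates are optimal over this class.

**Distributional evaluation.** The closest minimax result is that of Huang et al. [7], who build on the estimator of Chandak et al. [6]. For finite horizons and large $n$, they obtain the uniform CDF error $\sqrt{\mathbb E_\mu[w^2]/n}$, where $w$ is the weight of the whole trajectory. This quantity diverges with the horizon, so it does not determine the discounted Wasserstein rate. The tabular analyses [3, 4, 5] assume a generative model or coverage of a fixed state space, whereas our hard MDPs grow with $n$.

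**Value-based evaluation.** Hu and Wager [8] prove slower-than-root-$n$ minimax rates for average rewards under partial observability. Mehrabi and Wager [9] obtain three analogous regimes for the mean, under an assumed tail bound on state distribution ratios. Perturbing rewards in proportion to clipped importance weights is standard in bandit lower bounds [10].

**Traces and trade-offs.** Rowland et al. [11] used estimation lower bounds to show that value-based operators must trade off contraction, bias and variance. Theorem 4 uses this type of reduction. Truncating cumulative weights is an established idea [12]. Daley et al. [13] prove convergence for history-dependent traces and argue for their advantage, and Proposition 2 gives a polynomial separation.

**Origins of the techniques.** Our tail bound and change of measure are the classical Cramér–Lundberg ones. Narrow, undiscounted corrections also arise in multilevel Monte Carlo for CDFs [14]. The median encoding is adapted from Horstein's feedback code [15], and its potential function is a variant of one studied by Bobkov and Ledoux [16]. The accumulation over scales at $q=2$ parallels optimal matching in the plane [17].

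## 7 Conclusion

Path dependence leaves the $W_1$ contraction rate of Retrace unchanged, but it changes the amount of data needed to realize that contraction. The equation $\gamma\,\mathbb E_\mu[\rho^q]=1$ determines both the minimax rate and the optimal contraction–variance trade-off, and distributional Retrace attains both. These are worst-case statements over MDPs of unrestricted size. We have not closed the logarithmic gaps in Theorems 2 and 3.

# Appendices

## A Proof of the upper bounds

We begin with two standard estimates. For $v\ge1$, let $\tau_v=\inf\{t:\rho_{1:t}>v\}$. Under $\pi$, the process $\gamma^t\rho_{1:t}^{q-1}$ is a nonnegative martingale with mean one. Optional stopping, followed by integration over $v$, gives for $u,v\ge1$

$$\mathbb P_\pi(\rho_{1:T}>v)\le\mathbb E_\pi[\gamma^{\tau_v}]\le v^{1-q},\qquad \mathbb E_\pi[\min(\rho_{1:T},u)]\le\Phi(u):=1+\int_1^uv^{1-q}\,dv.\tag{1}$$

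For i.i.d. $Y_i$ and $r\in[1,2]$, symmetrization gives

$$\mathbb E\Big|\frac1n\sum_iY_i-\mathbb EY\Big|\le\frac2n\,\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\le2n^{-(1-1/r)}\big(\mathbb E|Y|^r\big)^{1/r}.\tag{2}$$

**Proof of Lemma 1.** Since $0\le\gamma^tR_t\le\gamma^tH-\gamma^{t+1}H$, the windows are nested. Both terms of $\tilde\Delta_{0:t}$ are thus probability measures on the closure of $I_t$, which proves part 1.

Given the trajectory, $\{T(Z)\ge t\}=\{Z\in I_t\}$ has probability $\gamma^t$. This proves part 2.

For $\eta\equiv\delta_0$, the CDF of $\tilde\Delta_{0:t}$ at $z$ is $-\mathbb I[G_{0:t-1}\le z<G_{0:t}]$. If $G\le z$, this vanishes for all $t$. Otherwise it is nonzero for exactly one $t$, and then $z\in I_t\setminus I_{t+1}$. This proves part 3. ∎

**Proof of the upper bounds in Theorems 1 and 2.** By Lemma 1, $1-F_{\hat\eta_n}(z)$ is the average of $n$ copies of

$$Y=\rho_{1:T(z)}\mathbb I[G>z]=\sum_t\rho_{1:t}\,\mathbb I[G_{0:t-1}\le z<G_{0:t}].$$

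A term-by-term change of measure gives $\mathbb E_\mu Y=\mathbb P_\pi(G>z)$. Splitting $Y$ at a level $u>0$ bounds the expected error at $z$ by

$$2\,\mathbb E_\mu[Y;Y>u]+\big(\mathbb E_\mu[Y^2;Y\le u]/n\big)^{1/2}.$$

Average over $z$, apply Jensen's inequality and part 2 of Lemma 1, and change measure to $\pi$. This yields

$$\frac1H\,\mathbb E\,W_1\big(\hat\eta_n,\eta^\pi(x_0,a_0)\big)\le2\,\mathbb P_\pi(\rho_{1:T}>u)+\sqrt{\mathbb E_\pi[\rho_{1:T};\rho_{1:T}\le u]/n}.$$

For Theorem 1, take $u=n^{1/\min(q,2)}$. By (1), the right side is at most $2u^{1-q}+\sqrt{\Phi(u)/n}\lesssim r_n$.

For Theorem 2, take $u=n\varepsilon_n$. We have $\mathbb I[x>u]\le2x/(x+u)$ and $x\,\mathbb I[x\le u]\le2ux/(x+u)$. So the right side is at most $(4+\sqrt2)\varepsilon_n$. ∎

**Proof of Proposition 1.** Each trajectory contributes $f(0)+\sum_t\rho_{1:t}\big(f(G_{0:t})-f(G_{0:t-1})\big)$ to the average $\int f\,d\hat\eta_n$. This is unbiased, and its $t$-th term has $L^r$ norm at most $s^t$. Apply (2) to each term to obtain part 1.

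For part 2, split the $t$-th TD error according to the value $g$ of $G_{0:t-1}$. The CDF of each piece is supported on a fixed interval of length $\gamma^tH$. By (2) and Hölder's inequality, time $t$ contributes at most

$$2n^{-(1-1/r)}\gamma^tH\sum_g\mathbb E_\mu[\rho_{1:t}^r;G_{0:t-1}=g]^{1/r}\le2Hn^{-(1-1/r)}s^tK_t^{1-1/r}.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Let $Y_t$ be $G_{0:t-1}$ rounded down to a multiple of $\gamma^t$. Then $|Y_{t+1}-Y_t|\le2\gamma^t$. So $(Y_t,Y_{t+1})$ lies in a known set of $K_t\lesssim\gamma^{-t}$ admissible pairs: grid points in $[0,H]$ at distance at most $2\gamma^t$.

Let $P_t$ be the law of this pair under $\pi$. Let $\hat P_t$ be its empirical measure weighted by $\rho_{1:t}$. By (2), Hölder's inequality and the definition of $r$,

$$\mathbb E\|\hat P_t-P_t\|_1\le2n^{-(1-1/r)}K_t^{1-1/r}M(r)^{t/r}\lesssim n^{-(1-1/r)}\gamma^{-pt}.$$

Normalize the rows of $P_t$ and $\hat P_t$ to obtain kernels $k_t$ and $\hat k_t$. For a zero row, use any admissible step. The triangle inequality gives

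$$\sum_y\mathbb P_\pi(Y_t=y)\,\|\hat k_t(y)-k_t(y)\|_1\le2\|\hat P_t-P_t\|_1.$$

Run the two Markov chains from $0$ for $N=\lceil\log n/\log(1/\gamma)\rceil$ steps. Our estimate is the final law of the estimated chain.

The chain with kernels $k_t$ has the same one-time marginals as $(Y_t)$. Couple the chains maximally until they separate. They first separate at step $t$ with probability at most $\|\hat P_t-P_t\|_1$, and they then end within $4H\gamma^t$ of each other. Also $|G-Y_N|\le(H+1)/n$. The risk is therefore

$$\lesssim n^{-p}+\sum_{t<N}\gamma^{pt}\,\mathbb E\|\hat P_t-P_t\|_1\lesssim n^{-(1-1/r)}\log n.\qquad∎$$

## B Proof of the lower bounds

### B.1 Digit MDPs

For $j\ge0$, let $t_j=\lfloor j\log2/\log(1/\gamma)\rfloor$, so that

$$\gamma2^j<\gamma^{-t_j}\le2^j.\tag{3}$$

A *digit MDP* draws a bounded number of digits $B_0,B_1,\ldots\in\{0,1\}$, and all later digits are zero. Digit $B_j$ is drawn in the transition out of time $t_j$. Its law may depend on $A_{1:t_j}$ and $B_{<j}$. The state records the time, the past actions and the digits drawn so far. The rewards are $R_0=0$ and

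$$R_{t+1}=\gamma^{-t}H\sum_jB_j\cdot\operatorname{length}\big((2^{-j-1},2^{-j}]\cap(\gamma^{t+1},\gamma^t]\big).$$

These rewards lie in $[0,1]$. The $j$-th intersection is nonempty only if $t_j\le t$, so each reward is a function of the current state. Summing over $t$ gives

$$G=\gamma H\sum_jB_j2^{-j-1}.$$

After the last digit has been paid, the process enters an absorbing state with reward zero. With $O(\log n)$ digits, there are $n^{O(1)}$ states.

For a binary word $w$, let $\mathbb I_w$ indicate that the digits begin with $w$. Take a digit MDP and a finite set $\mathcal D$ of words, such that the digit following each $w\in\mathcal D$ is an independent fair coin. Take functions $h_w=h_w(A_{1:t_{|w|}})\in[0,1]$.

For $\theta\in\{\pm1\}^{\mathcal D}$, modify the MDP so that the digit following $w$ equals one with probability $\frac12+\frac18\theta_wh_w$. Let $\eta_\theta$ be the resulting return distribution under $\pi$. Now draw $\theta$ uniformly, draw the data, and draw an independent $\theta'$ from the posterior. The next lemma is a form of Assouad's method.

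**Lemma 2. (Posterior resampling)** Suppose $n\,\mathbb E^\theta_\mu[h_w^2\mathbb I_w]\le1$ for all $w$ and $\theta$. Given the data, the variables $\theta_w-\theta'_w$ are independent and symmetric. Moreover, $\mathbb P(\theta_w\ne\theta'_w)\ge1/3$ and

$$\mathcal E_{n,p}\ge2^{-p}\,\mathbb E\,W_p^p(\eta_\theta,\eta_{\theta'}).$$

*Proof.* The likelihood is a product of factors that each involve at most one $\theta_w$. So the posterior is a product measure, which proves the first claim.

For $d=h/4\le1/4$, the KL divergence between coins with means $(1\pm d)/2$ is $d\log\frac{1+d}{1-d}\le h^2/6$. By the chain rule, flipping one coordinate of $\theta$ changes the law of the data by at most $1/6$ in KL divergence. By Pinsker's inequality, the change in total variation is below $1/3$. Every randomized guess of $\theta_w$, including $\theta'_w$, therefore errs with probability at least $1/3$.

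Finally, $(\hat\eta,\theta)$ and $(\hat\eta,\theta')$ have the same law for any estimator $\hat\eta$. Take expectations in

$$W_p^p(\eta_\theta,\eta_{\theta'})\le2^{p-1}\big(W_p^p(\hat\eta,\eta_\theta)+W_p^p(\hat\eta,\eta_{\theta'})\big).\qquad∎$$

**Lemma 3. (Prefix-free perturbations)** Suppose $\mathcal D$ is prefix-free, and the unperturbed digits always consist of a word of $\mathcal D$, one fair coin, and then zeros. If $n\,\mathbb E_\mu[h_w^2\mathbb I_w]\le1$ for all $w$, then

$$\mathcal E_{n,p}\ge\frac{(\gamma H/4)^p}{24}\sum_{w\in\mathcal D}2^{-p|w|}\,\mathbb E_\pi[h_w\mathbb I_w].$$

*Proof.* The joint law of the actions and the initial word does not depend on $\theta$, so Lemma 2 applies.

The words index disjoint dyadic intervals, and $G/(\gamma H)$ is supported on their left endpoints and their midpoints $m_w$. Each $m_w$ is at distance at least $2^{-|w|-1}$ from every other support point. Any two support points $x,y$ therefore satisfy

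$$|x-y|^p\ge\frac12\sum_w2^{-p(|w|+1)}\big|\mathbb I[x=m_w]-\mathbb I[y=m_w]\big|.$$

When $\theta_w\ne\theta'_w$, the masses at $m_w$ differ by $\frac14\mathbb E_\pi[h_w\mathbb I_w]$. Integrate the display against an optimal coupling and apply Lemma 2. ∎

Let $\mathcal D$ contain only the empty word, and take $h=n^{-1/2}$. This gives $\mathcal E_{n,p}\gtrsim n^{-1/2}$, which settles Theorem 1 for $q>2$ and Theorem 3 for $r=2$. It also allows us to assume that $n$ is large in the remaining cases of those theorems.

### B.2 The lower bound in Theorem 2

Write $\varepsilon=\varepsilon_n$, $u=n\varepsilon$ and $a_t=\mathbb E_\pi[(1+u/\rho_{1:t})^{-1}]$. Since $\mathbb E_\pi[1/\rho]\le1$, conditional Jensen's inequality shows that $a_t$ is nondecreasing.

Realize $T$ as $\max\{t:\gamma^t\ge U\}$, with $U$ uniform on $(0,1]$. If $U\in(2^{-j},2^{1-j}]$, then $T\le t_j$. Hence

$$\varepsilon=\mathbb E\,a_T\le\sum_{j\ge1}2^{-j}a_{t_j}.$$

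Let $N=\lceil\log_2(2/\varepsilon)\rceil$. The terms with $j>N$ sum to at most $\varepsilon/2$. So there are $j\le N$ and $\lambda\in(0,1]$ with $\lambda2^{-j}a_{t_j}=\varepsilon/(2N)$.

Use $j+1$ independent fair digits, $\mathcal D=\{0,1\}^j$ and $h_w=\lambda\rho_{1:t_j}/(\rho_{1:t_j}+u)$. Because $h_w\le\rho_{1:t_j}/u$,

$$n\,\mathbb E_\mu[h_w^2\mathbb I_w]\le\frac nu\,2^{-j}\,\mathbb E_\pi h_w=\frac1{2N}\le1.$$

The sum in Lemma 3 equals $\varepsilon/(2N)$, and $N\le\log_2(4/\varepsilon)$. ∎

### B.3 The critical case $q=2$

Here $\mathbb E_\mu[\rho_{1:t}^2]=\mathbb E_\pi[\rho_{1:t}]=\gamma^{-t}$. Let $N\asymp\log n$ be the largest integer with $\bar\rho^{\,t_N}\le n^{1/4}$. Use $N$ independent fair digits, let $\mathcal D$ contain all words of length less than $N$, and set

$$h_w=\rho_{1:t_{|w|}}/\sqrt{2n}\le n^{-1/4}.$$

Given the actions, the prefix $w$ has probability $2^{-|w|}\Pi_w$ under $\theta$. Here $\Pi_w$ is a product of fewer than $N$ factors of the form $1\pm h/4$. For large $n$, we thus have $|\Pi_w-1|\le\zeta:=Nn^{-1/4}\le1$. By (3),

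$$n\,\mathbb E_\mu^\theta[h_w^2\mathbb I_w]\le2^{-|w|}\gamma^{-t_{|w|}}\le1,$$

so Lemma 2 applies.

In the unperturbed MDP, let $\Lambda_w$ be the CDF of $G/(\gamma H)$ given the prefix $w0$, minus its CDF given $w1$. This function is nonnegative, vanishes outside the dyadic interval of $w$, and has integral $2^{-|w|-1}$.

Let $F_0$ and $F_\theta$ be the unperturbed and perturbed CDFs of $G/(\gamma H)$ under $\pi$. Switching on the perturbations from the first digit to the last gives

$$F_\theta=F_0-\frac18\sum_w\theta_w2^{-|w|}\,\mathbb E_\pi[\Pi_wh_w]\,\Lambda_w.$$

Put $e_w=2^{-|w|}\mathbb E_\pi[h_w]/8$. By (3), $e_w\asymp n^{-1/2}$, and so

$$Q:=\sum_we_w\int\Lambda_w\asymp Nn^{-1/2}.$$

Replacing every $\Pi_w$ by one changes $F_\theta$ by at most $\zeta Q$ in $L^1$.

At each $z$, at most $N$ of the $\Lambda_w(z)$ are nonzero. Condition on the data and on the magnitudes $|\theta_w-\theta'_w|$. Khintchine's inequality, Cauchy–Schwarz and Lemma 2 then give

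$$\mathbb E\Big|\sum_w(\theta_w-\theta_w')e_w\Lambda_w(z)\Big|\ge\frac1{\sqrt{2N}}\sum_we_w\Lambda_w(z)\,\mathbb E|\theta_w-\theta'_w|\ge\frac{2}{3\sqrt{2N}}\sum_we_w\Lambda_w(z).$$

Integrating over $z$ yields

$$\mathbb E\,W_1(\eta_\theta,\eta_{\theta'})\ge\gamma HQ\Big(\frac2{3\sqrt{2N}}-2\zeta\Big)\gtrsim\sqrt{\frac{\log n}n}.$$

Lemma 2 concludes the proof. ∎

### B.4 The heavy-tailed case

Let $p\ge1$ and $r\in(1,2)$ satisfy $\gamma^{1+(p-1)r}M(r)=1$. This covers the remaining cases of Theorem 1, where $p=1$ and $r=q$, and of Theorem 3.

Put $\xi(a)=\log(\gamma^{p-1}\rho(a))$, and define a probability distribution on $\operatorname{supp}\pi$ by

$$\nu(a)=\gamma\,\mu(a)\,e^{r\xi(a)}.$$

The convex function $s\mapsto\log(\gamma\,\mathbb E_\mu e^{s\xi})$ is negative at $1$ and zero at $r$. Its derivative at $r$, which equals $m:=\mathbb E_\nu\xi$, is therefore positive.

Let $S_j=\sum_{t=1}^{t_j}\xi(A_t)$. When actions are drawn from $\nu$, this walk has mean $mt_j$. Its increments are independent and bounded in absolute value by a constant $L$.

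**Lemma 4. (Uniform digits can announce a crossing)** There is a constant $C$ such that the following holds for every $\ell\ge0$. There are a digit rule and a stopping time $J=O(\ell)$ of the filtration $\mathcal B_j=\sigma(B_{<j})$ such that, under $\nu$, the digits are i.i.d. fair and

$$\mathbb P_\nu(|S_J-\ell|\le C)\ge1/4.$$

*Proof.* All probabilities are under $\nu$. Let $B_j$ indicate that $S_j$ exceeds the median of its conditional law given $\mathcal B_j$. Randomize ties so that $B_j$ is exactly fair given $\mathcal B_j$. On action histories of $\nu$-probability zero, set $B_j=0$.

*Step 1: the digits track the walk.* For a random variable $X$ with CDF $F$, define its spread as

$$\Psi(X)=\int\sqrt{\min(F,1-F)}.$$

We use three properties.

- We have $\mathbb E|X-\mathbb EX|\le2\,\mathbb E|X-\operatorname{med}X|=2\int\min(F,1-F)\le2\Psi(X)$.
- The two halves of a median split have average spread at most $\Psi(X)/\sqrt2$. Their CDFs are $\min(2F,1)$ and $\max(2F-1,0)$. At each point, one integrand vanishes and the other is at most $\sqrt2$ times the original.
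- If $|X'-X|\le L$, then $\Psi(X')\le\Psi(X)+2L$. To see this, use $F_{X'}(x)\le F(x+L)$ to the left of $\operatorname{med}X-L$, and the symmetric bound to the right of $\operatorname{med}X+L$. The remaining interval has length $2L$.

Let $\Psi_j$ be the spread of $S_j$ given $\mathcal B_j$. The last two properties give $\mathbb E[\Psi_{j+1}\mid\mathcal B_j]\le\Psi_j/\sqrt2+2L$. By iteration,

$$\mathbb E[\Psi_{j+k}\mid\mathcal B_j]\le2^{-k/2}\Psi_j+7L.\tag{4}$$

*Step 2: approaching $\ell$ in stages.* Let $d_j=\ell-\mathbb E[S_j\mid\mathcal B_j]$, so that $d_0=\ell$ and $\Psi_0=0$. Let $d_*\ge1$ be a constant chosen below.

A stage starts at an index $j$ with $d:=d_j>d_*$ and $\Psi_j\le\sqrt d$. It lasts $k$ digits, where $k$ is least with $m(t_{j+k}-t_j)\ge d/2$. Then $m(t_{j+k}-t_j)\le d/2+L$, and $d/(2L)\le k\le C_1d$ for a constant $C_1$.

The increment $S_{j+k}-S_j$ is independent of $\mathcal B_j$ and has variance at most $kL^2$. The first property of the spread and (4) therefore give

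$$\mathbb E\big[|d_{j+k}-d/2|\ \big|\ \mathcal B_j\big]\le2\Psi_j+L\sqrt k+L\le C_2\sqrt d,\qquad\mathbb E[\Psi_{j+k}\mid\mathcal B_j]\le C_2.$$

The constants $C_1$ and $C_2$ do not depend on $\ell$ or $d_*$.

The stage *succeeds* if $|d_{j+k}-d/2|\le d/4$ and $\Psi_{j+k}\le\sqrt d/2$. By Markov's inequality, it fails with conditional probability at most $6C_2/\sqrt d$. After a success, we have $d_{j+k}\in[d/4,3d/4]$ and $\Psi_{j+k}\le\sqrt{d_{j+k}}$.

Starting from index zero, run stages until one fails or the current distance is at most $d_*$. Let $J$ be the final index. Along every path, the starting distances exceed $d_*$, and each is at most $3/4$ of the previous one. Thus $J\le4C_1\ell$, and the total failure probability is at most

$$6C_2\,d_*^{-1/2}\sum_{i\ge0}(3/4)^{i/2}.$$

Choose $d_*$ so that this is at most $1/2$. If no stage fails, then $\mathbb E[|S_J-\ell|\mid\mathcal B_J]\le d_*+2\sqrt{d_*}$. Markov's inequality proves the lemma with $C=2(d_*+2\sqrt{d_*})$. ∎

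**Completing the proof of Theorems 1 and 3.** Apply Lemma 4 with $\ell=C+(\log n)/r$. Let $\mathcal D$ be the set of possible words $B_{<J}$, which is finite and prefix-free. After such a word, replace the digit rule by one fair coin followed by zeros. Set

$$h_w=\mathbb I\big[|S_{|w|}-\ell|\le C\big],\qquad E_w=\{h_w\mathbb I_w=1\}.$$

The digit rule is the same under all three action laws $\mu,\pi,\nu$. Let $j=|w|$. On histories up to time $t_j$ whose actions lie in $\operatorname{supp}\pi$, we therefore have

$$\frac{d\mathbb P_\mu}{d\mathbb P_\nu}=\gamma^{-t_j}e^{-rS_j},\qquad\frac{d\mathbb P_\pi}{d\mathbb P_\nu}=\gamma^{-pt_j}e^{(1-r)S_j}.$$

On all other histories, $S_j=-\infty$ and $h_w=0$.

The digits are uniform under $\nu$, so $\mathbb P_\nu(E_w)\le2^{-j}$. Together with (3), this gives

$$\mathbb P_\mu(E_w)\le2^j\,e^{-r(\ell-C)}\,2^{-j}=1/n.$$

Hence Lemma 3 applies. By (3) and Lemma 4, its sum is

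$$\sum_w2^{-p|w|}\,\mathbb P_\pi(E_w)\ge\gamma^pe^{(1-r)(\ell+C)}\sum_w\mathbb P_\nu(E_w)\ge\frac{\gamma^p}4\,e^{2C(1-r)}\,n^{-(1-1/r)}.\qquad∎$$

## C Proof of the contraction–variance trade-off

**Proof of Theorem 4.**

*Contraction.* Let $u=\beta^{-1/(q-1)}$ and $\tau=\tau_u$, so that $c_{1:t}=\rho_{1:t}\mathbb I[t<\tau]$. Change measure to $\pi$. The event $\{t<\tau\}$ is determined by $A_{1:t}$, so we may replace $A^\pi_{t+1}$ by $A_{t+1}$ in each TD error. The sum then telescopes:

$$\mathcal R\eta(x,a)=\mathbb E_\pi\big[(\mathrm b_{G_{0:\tau-1},\gamma^\tau})_\#\eta(X_\tau,A_\tau)\big].$$

On $\{\tau=\infty\}$, the integrand is $\delta_G$. By the strong Markov property, $\eta^\pi$ is a fixed point. By convexity of $W_1$ and (1), the contraction rate is at most $\mathbb E_\pi[\gamma^\tau]\le u^{1-q}=\beta$.

*Variance.* The variance is at most the second moment about $\eta(x,a)$. Under $\mu$, the process $c_{1:t}$ is a nonnegative supermartingale. Lemma 1 and (1) therefore bound the variance by

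$$H\,\mathbb E_\mu\Big(\sum_{t\le T}c_{1:t}\Big)^2\le2H\sum_{s\le t}\gamma^t\,\mathbb E_\mu[c_{1:s}^2]=2H^3\,\mathbb E_\mu[c_{1:T}^2]\le2H^3\Phi(u).$$

This has the order stated in Table 1. When $q>2$, we may take $u=\infty$ and obtain rate zero with finite variance.

*Lower bound.* Take any rule with rate $\beta$ and variance $V$. Average $n$ independent back-ups of $\eta\equiv\delta_0$. By Cauchy–Schwarz, this estimator has $W_1$ risk at most $\beta H+\sqrt{HV/n}$. Theorem 1 thus gives a constant $c>0$ with

$$c\,r_n\le\beta H+\sqrt{HV/n}\qquad\text{for all }n\ge2.$$

Choose the largest $n$ with $c\,r_n\ge2\beta H$. Then $r_n\asymp\beta$ and $V\gtrsim nr_n^2$, which is the claimed bound in each regime. If $\beta=0$ and $q\le2$, letting $n\to\infty$ forces $V=\infty$. ∎

**Proof of Proposition 2.** For $N\ge1$, consider a deterministic chain whose only nonzero reward is a fair coin $R_N\in\{0,1\}$. For $\eta\equiv\delta_0$, we have $\bar W_1(\eta,\eta^\pi)=1/2$. The sampled back-up at the initial state is

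$$\delta_0+c_{1:N}R_N(\delta_{\gamma^N}-\delta_0).$$

Its expectation has $W_1$ error $\gamma^N(1-\mathbb E_\mu c_{1:N})/2$. Its variance is at least $\gamma^N\mathbb E_\mu[c_{1:N}^2]/4$.

The traces are independent, with means at most one. Having rate $\beta$ on all these chains therefore forces $1-\mathbb E_\mu c_t\le\beta\gamma^{-t}$ for every $t$. It follows that

$$\mathbb E_\mu[c_t^2]\ge M(2)-2\bar\rho\,\mathbb E_\mu[\rho_t-c_t]\ge M(2)\,(1-2\bar\rho\beta\gamma^{-t}).$$

Take the largest $N$ with $4\bar\rho H\beta\gamma^{-N}\le1$. Then $\sum_{t\le N}2\bar\rho\beta\gamma^{-t}\le1/2$, and so the variance is at least $(\gamma M(2))^N/8\asymp\beta^{-\alpha}$.

Finally, since $0<q-1<1$, Jensen's inequality gives

$$1/\gamma=\mathbb E_\pi[\rho^{q-1}]\le M(2)^{q-1}.$$

This is equivalent to $\alpha\ge(2-q)/(q-1)$. The inequality is strict unless $\rho$ is constant on $\operatorname{supp}\pi$. ∎
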